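# MINIMAX REGRET RATES FOR NONPARAMETRIC BANDITS WITH LATE AND LOST REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for nonparametric bandits with unbounded delays have been stated in terms of $q(N)$, the expected number of rewards received by round $N$. We show that this count does not determine the minimax regret uniformly in the number of arms $\ell$, and we identify the quantity that replaces it. Suppose that the mean rewards are $\kappa$-Hölder, the $d$-dimensional covariates have a density bounded below, and the delays are independent with arbitrary known laws. The minimax expected regret in round $N$ is then of order $\min\{1,(\ell/Q_N)^{\kappa/(2\kappa+d)}\}$, where $Q_N$ has an explicit variational formula and the constants depend neither on $\ell$ nor on the delays. Under a growth condition, the minimax cumulative regret is of order $N$ times this. Consequently, queued rewards can be worth a factor $\log\ell$ less than prompt rewards arriving at the very same times. If reward $j$ arrives in round $2j$, the effective sample size is of order $N/2^{\log^*\ell}$. No single strategy attains the round-$N$ rate for all delay laws.

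## 1 INTRODUCTION

In a contextual bandit, a learner repeatedly observes a covariate, picks one of $\ell$ arms and earns a reward. In a clinical trial the reward may be recorded much later, or never. Our starting point is the paper *Regret rates for $\epsilon$-greedy strategies for non-parametric bandits with delayed rewards*, cited as [RR]. It builds on Qian & Yang (2016) and Arya & Yang (2021). It allows every round its own delay law and restricts these laws only through the expected count $q(n)$. Such an assumption cannot distinguish a laboratory that promptly reports a few recent cases from one that slowly works through a backlog. We ask how far regret bounds based on the count can be improved, and what the count misses.

Without delays, nonparametric minimax rates are due to Rigollet & Zeevi (2010) and Perchet & Rigollet (2013). For stochastic bandits with arbitrary delays, Joulani et al. (2013) and Schlisselberg et al. (2025) bound the additional regret by the number of outstanding rewards. That number is of order $N$ in our main examples. For adversarial rewards, the delay term of Zimmert & Seldin (2020) involves $\log\ell$, but it too is linear in $N$ in these examples. For batched feedback, Gao et al. (2019) obtain minimax rates up to logarithmic factors.

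The closest earlier results concern best-arm identification. Even-Dar et al. (2006) showed that adaptive elimination removes the factor $\log\ell$ paid by uniform sampling. Agarwal et al. (2017) showed that a fixed number of batches costs an iterated logarithm, and that about $\log^*\ell$ batches are needed to remove it. See also Jin et al. (2019) and Hassidim et al. (2020). In those works the learner chooses the batches and pays nothing for pulling a bad arm. Here the feedback schedule is imposed, random and overlapping, and exploration incurs regret. We borrow their idea of shrinking a candidate list exponentially fast in the sample size per arm.

**Contribution:** We introduce an effective sample size $Q_N$ and prove a lower bound in terms of it for every strategy and all independent delays. A strategy that knows the horizon, the smoothness and the delay laws matches the bound in round $N$. It also matches it in cumulative regret when $Q_n/n$ is not much smaller than $Q_N/N$ after a short initial period. We evaluate $Q_N$ in three examples and obtain the best cumulative bound that follows from $q(n)\gtrsim n^\gamma$ alone, for $0<\gamma<1$. Finally, we show that some knowledge of the delays is necessary for the round-$N$ rate. For fixed $\ell$, $Q_N$ and $q(N)$ have the same order, so all these separations concern the dependence on $\ell$.

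**Organization:** Section 2 gives the model and defines $Q_N$. Sections 3 and 4 describe the strategy, its estimator and the assumptions. Section 5 states the main results, Section 6 treats examples, and Section 7 concerns unknown delay laws. Proofs are in the supplementary material.

## 2 PROBLEM SETUP

There are $\ell\ge2$ arms. In round $j$ the learner sees $X_j\in[0,1]^d$ and pulls an arm $I_j$. Arm $i$ would yield
$$Y_{i,j}=f_i(X_j)+\epsilon_{ij},$$
where $f_i$ is Hölder with exponent $\kappa\in(0,1]$. The reward $Y_{I_j,j}$, together with its index $j$, becomes available at the start of round $T_j\in\{j+1,j+2,\dots\}\cup\{\infty\}$. A strategy $\eta$ may use the covariates so far, its past arms, the rewards received with their arrival times, and independent randomization. Put
$$g_{jn}=P(T_j\le n),\qquad q(n)=\sum_{j<n}g_{jn}.$$
Unequally spaced visits, as in [RR], only change the numbers $g_{jn}$.

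With $f^*=\max_if_i$, the expected regret in round $n$ and the expected cumulative regret are
$$\rho_n(\eta)=E[f^*(X_n)-f_{I_n}(X_n)],\qquad R_N(\eta)=\sum_{n\le N}\rho_n(\eta).$$
We write
$$L=1+\log\ell,\qquad \beta=\frac{\kappa}{2\kappa+d},\qquad \psi(x)=\min\{1,(\ell/x)^\beta\},\qquad\psi(0)=1.$$

**Definition 1.** *A profile is a sequence $1\le b_1\le\dots\le b_N\le L$. The effective sample size is the following minimum over profiles:*
$$Q_N=\min_b\ \sum_{j<N}e^{b_j-1}\max_{n\le N}\frac{g_{jn}}{b_n}.\tag{1}$$

One may think of $b_n$ as a ceiling on the log-likelihood ratio in favour of the best arm. Below that ceiling, the learner can direct round $j$ to the best arm about $e^{b_j}$ times more often than chance. The resulting evidence is measured against the ceiling in force when the reward arrives. The profile $b\equiv1$ and a termwise bound give
$$q(N)/L\le Q_N\le q(N).\tag{2}$$

## 3 THE PROPOSED STRATEGY

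Let $m=\max\{1,\lfloor\log_2(L/2)\rfloor\}$ and $K=8m$. The arms are divided into $K$ groups, and each group is reduced to one winner on its own schedule.

**Definition 2.** *A ladder with deadline $n$ consists of integer levels $0=k_0<\dots<k_s=m$, times $1=t_0<\dots<t_s\le n$, and weights $x_j\in[0,1]$ that vanish for $j\ge t_s$. Its $u$th rung comprises the rounds $t_{u-1}\le j<t_u$. This rung goes from level $k_{u-1}$ to level $k_u$, ends at time $t_u$, and has mass $\sum_{t_{u-1}\le j<t_u}x_jg_{jt_u}$.*

*A $W$-plan consists of $K$ ladders with a common deadline. Their weights sum to at most one in each round, and every rung from $k$ to $k'$ has mass at least*
$$\frac{W}{72K}\,2^{k'}4^{-k}e^{1-2^k}.\tag{3}$$

The level of a rung means its starting level. The strategy has parameters $W>\ell$ and $2\le n_0\le N$. Let $N_r=\lceil2^{-r}N\rceil$ for $0\le r\le\bar r$, where $\bar r$ is the last index with $N_r\ge n_0$. For each $r$, fix a $2^{-r}W$-plan with deadline $N_r$, called plan $r$.

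Split $[0,1]^d$ into cubic bins of side $h=1/\lceil(W/\ell)^{1/(2\kappa+d)}\rceil$. Define the margins
$$\Delta_{k,r}=2^{5k/2+3r/4}\,\delta,\qquad\text{where }\delta=(\ell/W)^\beta,$$
and the list sizes
$$a_0=\lceil\ell/K\rceil,\qquad a_k=\lceil a_0e^{2-2^{k+1}}\rceil\ \ (k<m),\qquad a_m=1.$$
Each bin keeps its own data and its own copy of the variables below.

---

**Algorithm 1** Allocation by ladders

1. *Initialize.* Set $V=0$, make arm 1 the champion, and block no arm. In each plan, give the $K$ ladders fixed lists of $a_0$ arms that together cover all arms.
2. **For** $n=1,\dots,N$, carry out steps 3 and 4 in every bin, then steps 5 and 6 in the bin of $X_n$.
3. *Close rungs.* For each rung from $k$ to $k'$ that ends at $n$, score the arms on its ladder's list. An arm blocked at level $k$ scores zero. Any other arm scores its estimate from that rung. Keep the $a_{k'}$ highest scorers.
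4. *Certify and block.* If $n=N_r$:
   - Let $s$ be the highest final score among the $K$ winners of plan $r$. If $s-\Delta_{0,r}>V$, set $V=s-\Delta_{0,r}$ and make that winner the champion.
   - For each $k<m$, permanently block at level $k$ every arm whose estimate from "screen $k$" is below $V-\Delta_{k,r}$.
5. *Draw a label.* Choose "screen $k$" with probability $8^{-k}/4$, for $0\le k<m$. This label has level $k$, and its list contains all arms. Choose each level-$k$ rung of plan $r$ that contains $n$ with probability $8^{-k}x_n/(4(r+1)^2)$, where $x_n$ is the weight of its ladder. Otherwise choose no label.
6. *Pull.* Propose a uniformly random arm from the label's list. If it is not blocked at the label's level, pull it and file its reward, on arrival, under that label. If it is blocked, or there is no label, pull the champion and discard the reward.

---

The label probabilities sum to at most $2/7+\pi^2/24<1$. Those of level $k$ sum to at most $8^{-k}$.

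## 4 REGRESSION ESTIMATOR

We use a histogram estimator. The estimate for a given bin, label and arm is the average of the rewards filed there so far, clipped to $[0,1]$. It is zero if there are none.

### 4.1 ASSUMPTIONS

These are the conditions of [RR], with scales normalized to one and without any condition on $q$.

**Assumption 1.** *The vectors $(X_j,\epsilon_{1j},\dots,\epsilon_{\ell j})$ are i.i.d., with $E(\epsilon_{ij}\mid X_j)=0$ and $E(|\epsilon_{ij}|^k\mid X_j)\le k!/2$ for integers $k\ge2$.*

**Assumption 2.** *Each $f_i$ takes values in $[0,1]$, and $|f_i(x)-f_i(y)|\le\|x-y\|_\infty^\kappa$.*

**Assumption 3.** *The covariates have a density that is at least $\underline c\in(0,1]$ on $[0,1]^d$.*

**Assumption 4.** *The $T_j$ are mutually independent, and independent of the covariates, the errors and the learner's randomization.*

A *problem* is a choice of mean rewards and of covariate and error laws satisfying Assumptions 1–3. For given delay laws, $\rho_N^*$ and $R_N^*$ denote the infimum over strategies of the supremum over problems of $\rho_N$ and $R_N$, respectively. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\kappa,\underline c$ unless stated otherwise.

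## 5 FINITE-TIME RESULTS

The first lemma is a duality statement: the minimum in (1) can be realized, up to a constant, by a plan.

**Lemma 1.** *If $Q_n>0$, there is a $Q_n$-plan with deadline $n$.*

**Lemma 2.** *Fix a bin $B$ and an arm $i$. Suppose that rounds independently contribute either nothing or one draw from the law of $Y_{i,1}$ given $X_1\in B$, with at least $M>0$ draws in expectation. Let $D$ be the distance between the estimate and the mean of this law. Then, for $x\ge0$,*
$$P(D\ge x)\le2e^{-Mx^2/9},\qquad E(D-x)_+\le CM^{-1/2}e^{-Mx^2/9}.\tag{4}$$
*If $D_1,\dots,D_a$ satisfy (4), their average over any random set of $a'$ indices has expectation at most $C\sqrt{(1+\log(a/a'))/M}$.*

**Theorem 1.** *For every $N$ and all delay laws satisfying Assumption 4, there is a prior on finitely many problems under which every strategy has average $\rho_n\ge c\,\psi(Q_N)$ for all $n\le N$. In particular,*
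$$\rho_N^*\ge c\,\psi(Q_N),\qquad R_N^*\ge cN\psi(Q_N).$$

**Theorem 2.** *Suppose Assumptions 1–4 hold, $W>0$, $2\le n_0\le N$, and*
$$Q_n\ge Wn/N\quad\text{for }n_0\le n\le N.\tag{5}$$
*Then Algorithm 1, or any strategy if $W\le\ell$, satisfies*
$$\rho_N\le C\psi(W),\qquad R_N\le2n_0+CN\psi(W).$$

Taking $n_0=N$ and $W=Q_N$ shows, with no further condition on the delays, that
$$\boxed{\ \rho_N^*\asymp\min\Big\{1,\ (\ell/Q_N)^{\kappa/(2\kappa+d)}\Big\}.\ }\tag{6}$$
When $Q_N=0$, the upper bound is trivial. Likewise, $R_N^*\asymp N\psi(Q_N)$ whenever (5) holds with $W\asymp Q_N$ and $n_0\le CN\psi(Q_N)$.

## 6 COMPARISON AND DISCUSSION

The count is essentially correct when all rewards that arrive do so quickly.

**Corollary 1.** *If each $T_j$ is almost surely either infinite or at most $j+\bar d$, for an integer $\bar d\ge1$, then $Q_n\ge q(n)-\bar d\log L$.*

Now fix $\gamma\in(0,1)$ and put $v_k=\lceil k^{1/\gamma}\rceil$. Consider two deterministic scenarios.

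- **Lost:** the reward of round $v_k$ arrives in round $v_k+1$, and no other reward ever arrives.
- **Late:** the reward of round $k$ arrives in round $v_k+1$.

Rewards arrive at exactly the same times in both scenarios, and $q(n)=\lfloor(n-1)^\gamma\rfloor$.

**Corollary 2.** *For all $N,\ell\ge2$, with constants that may also depend on $\gamma$,*
$$R_N^*\asymp N\psi(N^\gamma)\quad\text{(lost)},\qquad R_N^*\asymp N\psi(N^\gamma/\log\ell)\quad\text{(late)}.$$
*Moreover, given $a>0$ and $2\le n_0\le N$, one strategy satisfies $R_N\le2n_0+CN\psi(aN^\gamma/L)$ for all delay laws with $q(n)\ge an^\gamma$ for $n\ge n_0$.*

*Remark 1:* Take $d=\kappa=1$ and $q(n)\asymp\sqrt n$. The bounds in [RR] are $\tilde O(N^{7/8})$ and $\tilde O(N^{15/16})$ for its two strategies. For $N\ge(\ell L)^2$, the best bound that any strategy can derive from this count is of order $(\ell\log\ell)^{1/3}N^{5/6}$. In the lost scenario, the rate is $\ell^{1/3}N^{5/6}$.

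The count can mislead even when a fixed fraction of the rewards is always available. Let $z_0=1$, $z_{u+1}=e^{z_u}$ and $\log^*\ell=\min\{u:z_u\ge\ell\}$.

**Corollary 3.** *Let $T_j=\lambda j$ for an integer $\lambda\ge2$. For all $N,\ell\ge2$, with constants that may also depend on $\lambda$,*
$$R_N^*\asymp N\min\Big\{1,\ \Big(\frac{\lambda^{\log^*\ell}\,\ell}{N}\Big)^{\kappa/(2\kappa+d)}\Big\}.$$

*Remark 2:* Informally, efficient elimination needs about $\log^*\ell$ feedback cycles, and here each cycle multiplies the elapsed time by $\lambda$. The first pass over the arms must therefore end by about round $N\lambda^{-\log^*\ell}$.

## 7 ADAPTIVE STRATEGIES

Algorithm 1 uses the delay laws only to construct its plans, and lower bounds on the $g_{jn}$ are enough to construct valid ones. In the spirit of the data-driven rules of [RR], one might hope to attain (6) without any such knowledge. This is impossible.

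**Theorem 3.** *For every $\ell\ge3$ there are arbitrarily large $N$ with the following property. For every strategy $\eta$, there are deterministic delays and a problem for which*
$$\rho_N(\eta)\ge c\,(\log\log\ell)^\beta\,\rho_N^*,$$
*where $\rho_N^*$ is the minimax value for those delays.*

## 8 CONCLUSION

The value of a reward depends on how much was known when its arm was chosen. Formula (1) measures this up to constants, for all independent delays and all numbers of arms. We have not determined the cumulative regret when the growth condition fails, nor whether the factor in Theorem 3 is sharp.

## REFERENCES

[RR] Regret rates for $\epsilon$-greedy strategies for non-parametric bandits with delayed rewards. Manuscript.

A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.

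S. Arya and Y. Yang. To update or not to update? Delayed nonparametric bandits with randomized allocation. *Stat*, 2021.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.

A. Hassidim, R. Kupfer and Y. Singer. An optimal elimination algorithm for learning a best arm. NeurIPS, 2020.

T. Jin, J. Shi, X. Xiao and E. Chen. Efficient pure exploration in adaptive round model. NeurIPS, 2019.

P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Ann. Statist.*, 2013.

W. Qian and Y. Yang. Kernel estimation and model combination in a bandit problem with covariates. *JMLR*, 2016.

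P. Raghavan and C. Thompson. Randomized rounding. *Combinatorica*, 1987.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. COLT, 2010.

O. Schlisselberg, T. Lancewicki, P. Auer and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.

J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

# Supplementary material

## S1 Proof of Lemmas

*Proof of Lemma 1.* We combine a flow–cut duality argument with randomized rounding in the style of Raghavan & Thompson (1987). Put
$$w=\frac{Q_n}{2K},\qquad U=\frac4K,\qquad\omega_k=2^{-k}e^{1-2^k}.$$
A partial ladder is a ladder that may stop at any level. The empty one stops at level 0 and time 1. Call a partial ladder *heavy* if every rung from $k$ to $k'$ has mass at least $w2^{k'}\omega_k$.

*Step 1: a cheap ladder exists.* Fix prices $y_j\ge0$ with $\sum_{j<n}y_j=1$, and let a ladder cost $\sum_jy_jx_j$. For $t\le n$, let $k(t)$ be the highest level $k$ that some heavy partial ladder reaches by time $t$ at cost at most $U(1-2^{-k})$. We claim that $k(n)=m$.

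Suppose not. Since $2^{m-1}\le L$, the sequence $b_t=2^{k(t)}$ is a profile. For each value $l$ of $k(\cdot)$, let $\bar t_l$ be the last time at which it is taken. If $g_{jn}>0$, the maximum of $g_{jt}/b_t$ is attained at some $\bar t_l>j$, and then $l\ge k(j)$. Assign $j$ to one such class $(k,l)$, with $k=k(j)$. Call $j$ *cheap* if
$$y_j\,w2^{l+1}\omega_k\le U2^{-k-1}g_{j\bar t_l}.$$
A round that is not cheap contributes $e^{2^k-1}g_{j\bar t_l}/2^l\le4wy_j/U$ to (1). Together these rounds contribute at most $4w/U=Q_n/2$.

The cheap rounds of class $(k,l)$ must satisfy
$$\sum_jg_{j\bar t_l}<w2^{l+1}\omega_k.\tag{S1}$$
Otherwise, give them a common weight, at most one, that makes their mass exactly $w2^{l+1}\omega_k$. This costs at most $U2^{-k-1}$. Take the partial ladder that witnesses $k(t)=k$ at the first such $t$. It ends no later than any of these rounds, so we can append them as a rung from $k$ to $l+1$ ending at $\bar t_l$. The total cost is at most $U(1-2^{-k-1})\le U(1-2^{-l-1})$, which contradicts $k(\bar t_l)=l$.

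By (S1), the cheap rounds of class $(k,l)$ contribute at most $2w2^{-k}$ to (1). Summing over $k$ and over $l<m$ gives at most $4mw=Q_n/4$. Thus $Q_n\le3Q_n/4$, a contradiction.

*Step 2: rounding.* For every price vector, some heavy complete ladder therefore costs at most $U$. The weight vectors of heavy complete ladders form a finite union of polytopes. By the minimax theorem, some distribution on these ladders has $Ex_j\le U$ for every $j$.

Draw $2K$ ladders independently from this distribution. For each of them, let $o_j$ be the total weight that the others place on round $j$, and replace $x_j$ by $x_j/(1+o_j)$. The new weights sum to at most one in each round.

Condition on one ladder. For its $u$th rung, of level $k$, average $1+o_j$ with weights proportional to the original $x_jg_{jt_u}$. This average has mean at most $1+2KU=9$, so it exceeds $36\cdot2^k$ with probability at most $2^{-k-2}$. With probability at least $1/2$, this happens for no rung of the ladder. Hence some draw contains $K$ such ladders. By Jensen's inequality, each of their rungs keeps at least a fraction $1/(36\cdot2^k)$ of its mass. This gives (3). ∎

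*Proof of Lemma 2.* Let $\xi$ be a draw minus its mean. For $|t|\le1/2$, Assumption 1 gives $E(e^{t\epsilon_{i1}}\mid X_1)\le1+t^2$. Hoeffding's lemma for $f_i(X_1)$ then gives $Ee^{t\xi}\le e^{2t^2}$.

Let $\chi_j$ indicate that round $j$ contributes, and let $0<x\le1$. The event $D\ge x$ implies $\sum_j\chi_j(\pm\xi_j-x)\ge0$ for one of the two signs, even when there are no draws. Chernoff's bound with $t=x/4$ bounds each of these two probabilities by
$$\prod_j\big(1-P(\chi_j=1)(1-e^{-x^2/8})\big)\le e^{-Mx^2/9}.$$
Since $D\le1$, the first bound in (4) follows, and integration gives the second.

An average over $a'$ indices is at most $x+\sum_{i\le a}(D_i-x)_+/a'$. Take $x^2=9\log(a/a')/M$ and apply (4). ∎

## S2 Proof of Theorems

*Proof of Theorem 1.* We use bumps as in Rigollet & Zeevi (2010), and a truncated change of measure in the tradition of Lai & Robbins (1985). The truncation level moves along a profile $b$ attaining (1).

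*Step 1: the prior.* Let $h$ be the largest reciprocal of a positive integer with $h^{2\kappa+d}Q_N/\ell\le2^{-18}$. Then $h^\kappa\ge c\psi(Q_N)$. For each bin $B$ of side $h$, put $\varphi_B(x)=\operatorname{dist}_\infty(x,\mathbb R^d\setminus B)^\kappa$. Draw independent uniform arms $i_B$ and set
$$f_i=\sum_B1(i_B=i)\,\varphi_B.$$
Let the covariates be uniform, and let $\epsilon_{ij}=\epsilon_j$ be independent standard normal variables. Assumptions 1–3 hold. The regret in round $n$ is $\sum_B\varphi_B(X_n)1(I_n\ne i_B)$.

Fix a bin $B$ and the special arms of all other bins, and write $\varphi=\varphi_B$. Let $P_i$ be the law when $i_B=i$, and let $P_0$ be the law with this bump removed. Let $\mathcal F_n$ be generated by all covariates, all arrival times, the learner's randomization, and the rewards with $T_j\le n$.

Put $\theta_j=\varphi(X_j)1(I_j=i)\le1$. Under $P_i$, the likelihood ratio $\Lambda_n=dP_i/dP_0$ on $\mathcal F_n$ satisfies
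$$\log\Lambda_n=\sum_{T_j\le n}(\theta_j\epsilon_j+\theta_j^2/2).$$
Let $\mathcal E_n$, which depends on $i$, be the event that $\log\Lambda_t\le b_t/8$ for all $t\le n$. Changing measure to $P_0$ and summing over $i$ gives, for $p=1,2$,
$$\frac1\ell\sum_iE_i\big[\theta_n^p1(\mathcal E_n)\big]\le\frac{e^{b_n/8}}{\ell}\,E\varphi(X_1)^p.\tag{S2}$$

*Step 2: the ceiling is rarely crossed.* Put $w_j=\max_{n\le N}g_{jn}/b_n$, $\alpha=2^{-14}$ and
$$U_j=\sum_{t\le j}w_t\theta_t^21(\mathcal E_t).$$
Since $e^{b/8}\le2e^{b-1}$ for $b\ge1$, (S2) gives
$$\frac1\ell\sum_iE_iU_{N-1}\le2h^{2\kappa+d}Q_N/\ell\le\alpha/8.$$
So $P_i(U_{N-1}>\alpha)$ is at most $1/8$ on average over $i$.

Now work under one $P_i$, and define
$$\bar\theta_j=\theta_j1(\mathcal E_j)1(U_j\le\alpha),\qquad S_n=\sum_{T_j\le n}\bar\theta_j\epsilon_j,\qquad J_n=\sum_{T_j\le n}\bar\theta_j^2.$$
Always $\sum_jw_j\bar\theta_j^2\le\alpha$, and hence $\sum_jg_{jn}\bar\theta_j^2\le\alpha b_n$.

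The arrival time $T_j$ is independent of $\bar\theta_j$ and all earlier rounds jointly. Therefore $J_n-\sum_jg_{jn}\bar\theta_j^2$ is a sum of martingale differences in $j$, with variance at most $\alpha b_n$. In addition, $S_n$ is an $\mathcal F_n$-martingale, and $E_iS_n^2=E_iJ_n\le\alpha b_n$.

For each nonempty block $\{n:2^k\le b_n<2^{k+1}\}$, let $\bar n$ be its last element. The inequalities of Doob and Chebyshev give
$$P_i\Big(\max_{n\le\bar n}S_n\ge2^k/16\Big)\le512\,\alpha2^{-k},\qquad P_i\big(J_{\bar n}\ge2^k/8\big)\le512\,\alpha2^{-k}.$$
Summed over $k\ge0$, these probabilities total at most $2048\alpha=1/8$. Outside these events, $S_n+J_n/2\le b_n/8$ for all $n\le N$.

If also $U_{N-1}\le\alpha$, then $\mathcal E_N$ follows by induction. Indeed, on $\mathcal E_{n-1}$ we have $\bar\theta_j=\theta_j$ for all $j<n$, so $\log\Lambda_n=S_n+J_n/2$. We conclude that $\ell^{-1}\sum_iP_i(\mathcal E_N^c)\le1/4$.

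*Step 3: regret.* The event $\mathcal E_n$ is independent of $X_n$, and $e^{L/8}/\ell\le5/8$ for $\ell\ge2$. By (S2),
$$\frac1\ell\sum_iE_i\theta_n\le\Big(\frac14+\frac58\Big)E\varphi(X_1).$$
The bin thus contributes at least $E\varphi(X_1)/8$ to the average regret in round $n$. Finally, $\sum_BE\varphi_B(X_1)\ge2^{-d}(h/4)^\kappa\ge c\psi(Q_N)$. ∎

*Proof of Theorem 2.* The case $W\le\ell$ is trivial. Otherwise, (5) and Lemma 1 provide the plans, and (2) gives $q(N_r)\ge2^{-r}W$. Apart from independence, nothing else about the delays is used below.

Fix a bin $B$. Let $\mu_i=E(f_i(X_1)\mid X_1\in B)$ and $\mu^*=\mu_{i^*}=\max_i\mu_i$. By the choice of $h$,
$$h^\kappa\le\delta,\qquad P(X_1\in B)\,W/\ell\ge c\delta^{-2}.$$

*Step 1: estimation errors.* Keep the actual lists and proposals, and define *ideal estimates* as though every proposed arm had been pulled. An arm's actual estimate equals its ideal estimate as long as the arm is not blocked at the label's level. Lemma 2 applies to the ideal estimates. For a rung, it applies conditionally on all rounds before the rung starts, since these determine its list.

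We have $L/4<2^m\le\max\{2,L/2\}$, and so $Ke^{2^m}\le C\ell$. It follows that
$$a_k\le C\frac\ell Ke^{-2^{k+1}},\qquad\log\frac{a_k}{a_{k'}}\le4\cdot2^{k'}\qquad(k<k'\le m).\tag{S3}$$
Put $\delta_r=(r+1)2^{r/2}\delta$. By (3) and (S3), each arm on a rung from $k$ to $k'$ in plan $r$ has expected ideal sample size at least
$$c\,\delta_r^{-2}\,2^{k'}32^{-k}e^{2^k}\ \ge\ c'\,2^{k'}4^k\delta_r^{-2}.\tag{S4}$$

For screen $k$ at time $N_r$, the expected ideal sample size per arm is at least $c8^{-k}2^{-r}\delta^{-2}$. Let $D_{ikr}$ be the corresponding ideal error, and put
$$Z_{ik}=\sum_r(D_{ikr}-\Delta_{k,r})_+.$$
By (4),
$$EZ_{ik}\le C\delta\sum_{r\ge0}2^{3k/2+r/2}\exp(-c\,4^k2^{r/2})\le C\delta\,2^{-k}e^{-2^{k+1}}.$$
Every level-$k$ list $A$ makes up a fraction at least $e^{-2^{k+1}}$ of a fixed set of arms. Writing $\operatorname{avg}_A$ for the average over $i\in A$, we obtain
$$E\operatorname{avg}_AZ_{ik}\le C\delta2^{-k}.\tag{S5}$$

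*Step 2: the certified value is nearly optimal.* Let $V_r$ be the value of $V$ after step 4 at time $N_r$, with $V_{\bar r+1}=0$. Fix $r$ and put $v=V_{r+1}$ and $\nu_i=(\mu_i-v)_+$. Follow a ladder of plan $r$ whose first list contains $i^*$.

Consider one of its rungs, of level $k$, which reduces a list $A$ to $A'$. Let $s_i$ be the scores and $D_i$ the ideal errors, and put $\sigma_i=(s_i-v)_+$. Then
$$\nu_i-D_i-Z_{ik}\le\sigma_i\le\nu_i+D_i\qquad(i\in A).\tag{S6}$$
This is clear for an unblocked arm. A blocked arm has $\sigma_i=0$ and was first blocked at some $N_{r'}$ with $r'>r$. At that time $\mu_i-D_{ikr'}+\Delta_{k,r'}<V_{r'}\le v$, so $\nu_i\le Z_{ik}$.

Define
$$F(A)=\max\{\operatorname{avg}_A\nu_i,\ \nu_{i^*}1(i^*\in A)\},$$
$$\Gamma=(D_{i^*}+Z_{i^*k})1(i^*\in A)+\operatorname{avg}_A(D_i+Z_{ik})+\operatorname{avg}_{A'}D_i.$$
If $i^*\in A'$, then $F(A')=\nu_{i^*}\ge F(A)$. Otherwise $\operatorname{avg}_{A'}\sigma_i$ is at least $\operatorname{avg}_A\sigma_i$, and it is at least $\sigma_{i^*}$ when $i^*\in A$. In both cases, (S6) gives $F(A')\ge F(A)-\Gamma$. On the last rung, (S6) also gives $\max_A\sigma_i\ge F(A)-\Gamma$.

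The first list has $F=\nu_{i^*}$. Hence the winner's score $s$ satisfies $\max\{s,v\}\ge\mu^*-\sum\Gamma$, where the sum runs over the rungs. Lemma 2 and (S3)–(S5) give $E\Gamma\le C\delta_r2^{-k}$, and the rungs have distinct levels. Since $V_r\ge\max\{s,v\}-\Delta_{0,r}$ and $\delta_r\le C\Delta_{0,r}$,
$$E(\mu^*-V_r)_+\le C\,2^{3r/4}\delta.\tag{S7}$$

*Step 3: the champion.* Let $H_r$ be the largest ideal error on the last rungs of plan $r$. It is a maximum of at most $Ka_0\le C\ell$ errors. By (S4), each has expected sample size at least $cL\delta_r^{-2}$. Thus
$$P(H_r\ge x)\le\min\{1,C\ell e^{-cLx^2/\delta_r^2}\}\le C'e^{-cx^2/\delta_r^2}.$$
The champion's mean is always at least $V-\Xi$, where $\Xi=\sum_r(H_r-\Delta_{0,r})_+$. Moreover,
$$E\,\Xi\le C\sum_{r\ge0}\delta_r\exp\big(-c\,2^{r/2}/(r+1)^2\big)\le C\delta.\tag{S8}$$

*Step 4: regret.* Let $n\ge N_{\bar r}$, and let $N_r$ be the latest deadline not exceeding $n$. Then $2^r\le2N/n$. An arm not blocked at level $k$ satisfies
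$$\mu^*-\mu_i\le(\mu^*-V_r)_++2\Delta_{k,r}+Z_{ik}.$$
The state of the bin is independent of $X_n$ and of the new label. So (S5), (S7) and (S8) give
$$E(\mu^*-\mu_{I_n}\mid X_n\in B)\le C2^{3r/4}\delta+\sum_k8^{-k}(2\Delta_{k,r}+C\delta)\le C'2^{3r/4}\delta.$$
Replacing the bin means by the functions $f_i$ costs at most $2h^\kappa\le2\delta$. Therefore $\rho_n\le C\delta(N/n)^{3/4}$ for $N_{\bar r}\le n\le N$. Both claims follow, since $N_{\bar r}<2n_0$. ∎

*Proof of Theorem 3.* Let $s=\lfloor\log_2L\rfloor\ge1$, and let $S$ be an integer that is large in terms of $\ell$. Begin with $2^sS$ *early* rounds. Follow them by stages $k=1,\dots,s$, where stage $k$ starts in round $n_k$ and lasts $M_k=\lceil SLe^{-2^k}/s\rceil$ rounds. Let $N$ be the round after the last stage. All rewards from the stages arrive in round $N$. Each early reward independently arrives in round $n_k$ with probability $2^{k-s-1}$, for $k=1,\dots,s$, and otherwise never arrives.

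Take the profile equal to 1 on the early rounds, $2^k$ on stage $k$, and $L$ at $N$. Each early round contributes at most $2^{-s}$ to (1), so
$$Q_N\le S+\sum_kM_ke^{2^k}/L\le3S.$$
By Theorem 1, any $\eta$ has $\rho_N\ge c(\ell/S)^\beta$ on average over the prior and the delays.

Except with probability at most $se^{-S/8}$, at least $2^{k-2}S$ early rewards arrive at $n_k$ for every $k$. For large $S$, some realization with this property and some problem therefore have $\rho_N(\eta)\ge(c/2)(\ell/S)^\beta$.

Regard this realization as a deterministic delay law, and take any profile. If $b_{n_k}\le2^{k+1}$ for all $k\ge s/2$, the early rounds contribute at least $sS/16$ to (1). Otherwise some stage $k\ge s/2$ contributes at least
$$M_ke^{2^{k+1}-1}/L\ge Se^{2^{s/2}-1}/s\ge csS.$$
For this law, (6) gives $\rho_N^*\le C(\ell/(sS))^\beta$. The result follows because $s\ge c\log\log\ell$. ∎

## S3 Proof of Corollaries

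Below, the cumulative bound of Theorem 2 is also used when $n_0>N$, where it is trivial.

*Proof of Corollary 1.* For $t=\min\{j+\bar d,n\}$ we have $g_{jt}=g_{jn}$ and
$$e^{b_j-1}/b_t\ge b_j/b_t\ge1-\log(b_t/b_j).$$
When these logarithms are summed over $j$, each increment of $\log b$ is counted at most $\bar d$ times. Their sum is thus at most $\bar d\log L$. ∎

*Proof of Corollary 2.* We start with the last assertion. Take $W=aN^\gamma/L$. Let plan $r$ consist of $K$ ladders, each having a single rung from level 0 to level $m$ that ends at $N_r$ and has weights $1/K$. Its mass is $q(N_r)/K\ge2^{-r}WL/K$, which meets (3) with $2^{-r}W$ in place of $W$. Also $q(N_r)\ge2^{-r}W$. The proof of Theorem 2 therefore applies, and the plans do not depend on the delay laws.

In both scenarios, $n^\gamma/4\le q(n)\le n^\gamma$ for $n\ge2$. If $N^\gamma\le\ell$, Theorem 1 and (2) give $R_N^*\asymp N$, as claimed. Assume now that $N^\gamma>\ell$, so that $N\psi(N^\gamma)\ge\ell$.

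*Lost scenario.* The lower bound follows from Theorem 1 and (2). By Corollary 1, $Q_n\ge n^\gamma/8$ for $n\ge n_0=\lceil(8\log L)^{1/\gamma}\rceil$. Since $n_0\le C_\gamma\ell$, Theorem 2 with $W=N^\gamma/8$ gives the upper bound.

*Late scenario.* The upper bound is the last assertion with $a=1/4$ and $n_0=2$. For the lower bound, take $b_n=1$ for $n\le N^\gamma$ and $b_n=L$ afterwards. Only rounds $j\le N^\gamma$ contribute to (1). At most $N^{\gamma^2}$ of them have $T_j\le N^\gamma$, and each of the others contributes at most $1/L$. Hence
$$Q_N\le N^\gamma(\ell^{\gamma-1}+1/L)\le C_\gamma N^\gamma/L,$$
and Theorem 1 applies. ∎

*Proof of Corollary 3.* Put $s=\log^*\ell$. Here the sum in (1) for $Q_n$ is $\sum_{j\le n/\lambda}e^{b_j-1}/b_{\lambda j}$.

*Upper bound on the regret.* Take an optimal profile and put $m_u=\#\{t\le n:b_t<z_u\}$. Then $m_0=0$, and $m_s=n$ because $z_s\ge\ell>L$. Every $j$ with $m_u<j\le m_{u+1}/\lambda$ contributes at least $1/e$. Therefore
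$$m_{u+1}\le\lambda(m_u+1+eQ_n),$$
and iteration gives $n\le2\lambda^s(1+eQ_n)$. So (5) holds with $n_0=4\lambda^s$ and $W=N/(4e\lambda^s)$.

If $\psi(N\lambda^{-s})<1$, then $N\psi(N\lambda^{-s})\ge\ell\lambda^s\ge n_0/2$, and Theorem 2 gives the claimed bound. Otherwise the bound is trivial.

*Lower bound on the regret.* Let $y_0=1$ and $y_{u+1}=e^{2y_u}$, and let $p$ be the last index with $y_p\le L$. By induction, $4y_u\le z_{u+2}$. Hence $L<z_{p+3}$ and $s\le p+4$.

Take $b_t=1$ for $t\le N\lambda^{-p}$. For $1\le u\le p$, take $b_t=y_u$ on the block $N\lambda^{u-p-1}<t\le N\lambda^{u-p}$. A reward from block $u<p$ arrives in block $u+1$ and contributes at most $e^{-y_u}$. Rewards from block $p$ arrive after round $N$. Thus
$$Q_N\le N\lambda^{-p}\Big(1+\sum_{u\ge1}\lambda^ue^{-y_u}\Big)\le C_\lambda N\lambda^{-s},$$
and Theorem 1 completes the proof. ∎
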